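# Learning Correlated Equilibria in Games with Identical Interests: A Proof from One Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite population, divided into fixed roles, is randomly matched to play a finite game with identical interests. At each date one randomly drawn player revises her action. Ianni (1998) showed that *myopic best replies* never lower the average payoff and, in the absence of ties, lead to a correlated equilibrium. She also showed that *noisy best replies*, to payoffs weighted by matching probabilities, have a Gibbs limit distribution. We give a short, self-contained proof of these results from one identity, which splits the payoff of a role according to who fills it. The argument also allows ties: under myopic best reply, the distribution of play is almost surely a correlated equilibrium from some date on, and total expected regret is at most the population size times the payoff range.

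## 1 Introduction

A theory of learning that leads to correlated equilibrium (Aumann (1974)) has to say where the correlation comes from. In Hart and Mas-Colell (2000) it comes from the history of play. In Mailath, Samuelson and Shaked (1997) it comes from the matching: when some groups meet more often than others, an equilibrium of the population induces a correlated equilibrium of the game being played.

Ianni (1998) gives dynamics for the second account, for finite games with identical interests and players with fixed roles. Her main result, Theorem 1 with its Corollary 1, says that myopic best replies climb the average payoff and, without ties, stop at a strict equilibrium. Her Theorem 2 gives the limit distribution under logit mistakes. We prove all of these, with the same numbering.[1]

The shortest earlier route we know assembles four results:

- The expected potential is a potential for a Bayesian game (van Heumen, Peleg, Tijs and Borm (1996); see also Observation 1 in Syrgkanis (2015)). Matching games have the same structure (Morris (1997)).
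- Improvement paths in a finite potential game terminate (Monderer and Shapley (1996)).
- The players' incentive constraints aggregate to those of a correlated equilibrium (Mailath, Samuelson and Shaked (1997)).
- Logit dynamics in a potential game satisfy detailed balance (Blume (1993, 1997)).

We use none of these results, and we shorten the route in two respects. First, the separate calculations for the potential, the correlated equilibrium and the limit distribution become three substitutions into one identity. The identity lets all the players of a role change their actions at once. Second, convergence follows from a telescoping sum. This needs no classification of the states of a Markov chain, treats games with and without ties alike, and bounds regret uniformly over matchings.

The ingredients are classical, and our contribution is the economy of their arrangement. The identity is the passage between ex ante and interim payoffs, familiar from Radner (1962) and Harsanyi (1967–68). Telescoping is standard for randomized coordinate descent (Nesterov (2012)) and for learning in potential games (for example, Anagnostides et al. (2025)). The treatment of noise is that of the Gibbs sampler (Geman and Geman (1984)), whose relation to logit dynamics is well known (Blume (1993), Auletta et al. (2010)).

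Section 2 describes the model and Section 3 states the identity. Section 4 treats myopic best replies and Section 5 noisy ones. The proofs are in the Appendix.

## 2 The Model

### 2.1 The game

**Definition 1 (Population Game)** *A population game $\Gamma=(\Omega,\mu,G)$ consists of:*

1. *a finite game $G$ with roles $i=1,\dots,n$, action sets $A_i$ and payoffs $\Pi_i$;*
2. *a set $\Omega$ of $N<\infty$ players, partitioned into $\Omega_1,\dots,\Omega_n$;*
3. *a distribution $\mu$ on $\Omega_1\times\dots\times\Omega_n$, under which each player $\omega$ is matched with probability $\mu(\omega)>0$.*

*$G$ has identical interests if all the $\Pi_i$ equal one function $\Pi$.*

The partition is the role identification that Ianni assumes throughout her analysis of learning.

A *state* $a$ assigns an action $a_\omega\in A_i$ to each $\omega\in\Omega_i$, for every $i$. The set of states is $\mathcal A$, and $a^{\omega\to x}$ is the state $a$ with $\omega$'s action replaced by $x$. Draw a match $M=(M_1,\dots,M_n)$ from $\mu$. The actions played in it are
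$$X^a=(a_{M_1},\dots,a_{M_n}),$$
and $\mu_a$ denotes their distribution. The expected payoff of $\omega\in\Omega_i$ from action $x$ is
$$U_\omega(x,a)=E\big[\mathbf 1\{M_i=\omega\}\,\Pi_i(x,X^a_{-i})\big].\tag{1}$$
This is the sum $\sum_{-\omega}\mu(\omega,-\omega)\Pi_i(x,a_{-\omega})$ over her possible opponents that appears in Ianni's proofs. Conditioning on being matched would divide it by $\mu(\omega)$ and leave best replies unchanged. The *average expected payoff* is
$$\Pi_\mu(a)=\frac1n\sum_{\omega\in\Omega}U_\omega(a_\omega,a).$$

### 2.2 Equilibria

The *regret* of a player and the total regret are
$$r_\omega(a)=\max_xU_\omega(x,a)-U_\omega(a_\omega,a),\qquad R(a)=\sum_{\omega\in\Omega}r_\omega(a).$$

**Definition 2 (Equilibria of $\Gamma$)** *A state $a$ is an equilibrium if $R(a)=0$. It is strict if each $a_\omega$ is the only maximizer of $U_\omega(\cdot,a)$. The set of strict equilibria is $\theta(\Gamma)$. The game $\Gamma$ has no ties if $U_\omega(\cdot,a)$ is one-to-one for every $\omega$ and $a$.*

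Without ties, every equilibrium state is strict.

**Definition 3 (Correlated Equilibria of $G$)** *A distribution $\psi$ on $\prod_iA_i$ is an $\varepsilon$-correlated equilibrium if, for every role $i$ and every map $f:A_i\to A_i$,*
$$E_{x\sim\psi}\big[\Pi_i(f(x_i),x_{-i})-\Pi_i(x)\big]\le\varepsilon .$$
*The case $\varepsilon=0$ defines the set $\Psi(G)$ of correlated equilibria.*

### 2.3 Learning Processes

At each date $t$ a player $\omega$ is drawn uniformly and independently of the past.[2] She revises her action in the current state $a_t$ by one of two rules.

**MBR** (myopic best reply): she chooses a maximizer of $U_\omega(\cdot,a_t)$. Unless we say otherwise, ties may be broken in any way, including at random or according to the history.

**NBR** (noisy best reply): for a parameter $0<\sigma<\infty$, she chooses $x$ with probability
$$\frac{\exp[\sigma U_\omega(x,a_t)]}{\sum_y\exp[\sigma U_\omega(y,a_t)]}.\tag{2}$$

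We write $P^\sigma$ for the transition matrix of NBR, and $P$ for that of MBR with ties broken uniformly.

## 3 Decomposition of Payoffs

Every match contains exactly one player of each role. The payoff of a role is therefore a sum over its members, in which no member's action affects another's term.

**Proposition 1** *For any $G$, if the states $a$ and $b$ agree outside $\Omega_i$, then*
$$E\,\Pi_i(X^b)=\sum_{\omega\in\Omega_i}U_\omega(b_\omega,a).\tag{3}$$

Proof. See Appendix.

Relabelling the actions of a whole role is one such change of state. This gives the link with correlated equilibrium, which for $R(a)=0$ is due to Mailath, Samuelson and Shaked (1997).

**Proposition 2** *For any $G$ and any state $a$, the distribution $\mu_a$ is an $R(a)$-correlated equilibrium of $G$.*

Proof. See Appendix.

## 4 Does play reach an equilibrium?

With identical interests, the left side of (3) is the same function for every role, and this function serves as a potential. As in Ianni (1998), a state is a *local maximizer* if no change of one player's action raises $\Pi_\mu$. It is a *strict* local maximizer if every such change lowers $\Pi_\mu$.[3]

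**Theorem 1** *Let $G$ have identical interests. Then:*

*(1) $\Pi_\mu(a)=E_{\mu_a}[\Pi]$ for every state $a$.*

*(2) Under MBR:*

*a) $\Pi_\mu$ is non-decreasing along every path. A revision by $\omega$ at $a$ raises it by exactly $r_\omega(a)$.*

*b) The local maximizers of $\Pi_\mu$ are the equilibrium states, and the strict local maximizers are the states in $\theta(\Gamma)$. If $\Gamma$ has no ties, all local and global maximizers lie in $\theta(\Gamma)$.*

*c) Every state in $\theta(\Gamma)$ is absorbing. If every best reply is chosen with positive probability, as is automatic without ties, no other state is absorbing.*

Proof. See Appendix.

The proviso in c) is implicit in Ianni's identification of absorbing states with strict equilibria. It is needed, since players who keep their action when indifferent never leave any equilibrium.

By a), regret is paid for out of a bounded quantity. Convergence follows.

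**Corollary 1** *Let $G$ have identical interests, and put $D=\max\Pi-\min\Pi$. Under MBR, from any initial state,*
$$\sum_{t=0}^\infty E\,R(a_t)\le ND .$$
*Almost surely, for all large $t$, the state $a_t$ is an equilibrium and $\mu_{a_t}\in\Psi(G)$. If $\Gamma$ has no ties, $a_t$ is almost surely absorbed in $\theta(\Gamma)$. In particular,*
$$\lim_{t\to\infty}\Pr[\mu_{a_t}\in\Psi(G)]=1\qquad\text{and, without ties,}\qquad\lim_{t\to\infty}\Pr[a_t\in\theta(\Gamma)]=1 .$$

Proof. See Appendix.

Ianni assumes no ties for both limits. With ties the state itself may keep moving, as it can when $\Pi$ is constant.

## 5 Where does noisy play spend its time?

The same identity shows that a player who follows (2) is sampling from a conditional distribution of one fixed measure on states.

**Theorem 2** *Let $0<\sigma<\infty$.*

*(1) For any $G$, NBR has a unique stationary distribution and converges to it from every initial distribution. Moreover, $P^\sigma\to P$ entry by entry as $\sigma\to\infty$.*

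*(2) If $G$ has identical interests, the stationary distribution is*
$$\pi_\sigma(a)=\frac{\exp[\sigma\Pi_\mu(a)]}{\sum_{b\in\mathcal A}\exp[\sigma\Pi_\mu(b)]}.$$

Proof. See Appendix.

**Corollary 2** *Let $G$ have identical interests. As $\sigma\to\infty$, $\pi_\sigma$ tends to the uniform distribution on the global maximizers of $\Pi_\mu$. Suppose $\Pi$ has a unique maximizer $x^*$, and let $a^*$ be the state in which all players of each role $i$ choose $x_i^*$. Then, for every $\mu$, $\Pi_\mu(a^*)=\Pi(x^*)$ and $\pi_\sigma(a^*)\to1$.*

Proof. See Appendix.

Part (2) of Theorem 2 relies on the weighting in (1), which is the one used in Ianni's proof. Her notation could also be read as putting the conditional payoff $U_\omega/\mu(\omega)$ into (2). If all $\mu(\omega)$ equal a constant $c$, this only replaces $\sigma$ by $\sigma/c$. In general the formula is false under that reading.

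**Example 1** *Let $\Omega_1=\{\alpha\}$, with a single action, and $\Omega_2=\{\beta,\gamma\}$, with actions $0$ and $1$. Let $\Pi$ be the action played in role 2, and let $\mu(\alpha,\beta)=1/3$ and $\mu(\alpha,\gamma)=2/3$. With conditional payoffs, $\beta$ and $\gamma$ each choose $1$ at odds $e^\sigma$, whatever the state. The states $(a_\beta,a_\gamma)=(1,0)$ and $(0,1)$ are then equally likely in the limit, although their average payoffs are $1/3$ and $2/3$.*

## 6 Conclusions

For games with identical interests and fixed roles, identity (3) carries all the information about the matching that the results require. Relabelling a role's actions gives the correlated equilibrium inequalities. Changing one player's action gives the potential. Exponentiating that change gives the limit distribution.

Exact potential games need no further argument. Suppose each $\Pi_i-\Phi$ is independent of role $i$'s action. Replacing every $\Pi_i$ by $\Phi$ then changes $U_\omega(x,a)$ by a term independent of $x$. Regrets, both learning rules and the inequalities of Definition 3 are unaffected. Hence Theorem 1(2), Theorem 2 and both corollaries hold with $\Phi$ in place of $\Pi$ and $E_{\mu_a}[\Phi]$ in place of $\Pi_\mu(a)$.

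## Appendix

**Proof of Proposition 1**

The events $\{M_i=\omega\}$, for $\omega\in\Omega_i$, partition the set of matches. On the event $\{M_i=\omega\}$ we have $X^b=(b_\omega,X^a_{-i})$. Now sum (1) over $\omega\in\Omega_i$. ∎

**Proof of Proposition 2**

Given $i$ and $f$, let $b_\omega=f(a_\omega)$ on $\Omega_i$ and $b_\omega=a_\omega$ elsewhere. Then $X^b=(f(X^a_i),X^a_{-i})$. By (3), the gain in Definition 3 is
$$E\,\Pi_i(X^b)-E\,\Pi_i(X^a)=\sum_{\omega\in\Omega_i}\big[U_\omega(f(a_\omega),a)-U_\omega(a_\omega,a)\big]\le R(a).\qquad∎$$

**Proof of Theorem 1**

(1): Take $b=a$ in (3) and average over the $n$ roles.

(2): By part (1), the left side of (3) is $\Pi_\mu(b)$. Passing from $b=a$ to $b=a^{\omega\to x}$ changes only one term on the right, so
$$\Pi_\mu(a^{\omega\to x})-\Pi_\mu(a)=U_\omega(x,a)-U_\omega(a_\omega,a).\tag{4}$$

a) When $x$ is a best reply, the right side of (4) is $r_\omega(a)\ge0$.

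b) The right side of (4) is non-positive for all $\omega$ and all $x\ne a_\omega$ exactly when $a$ is an equilibrium. It is negative for all of them exactly when $a\in\theta(\Gamma)$. Without ties the two conditions coincide.

c) A state lies outside $\theta(\Gamma)$ exactly when some player has a best reply other than her current action. ∎

**Proof of Corollary 1**

Each player revises with probability $1/N$. By Theorem 1(2a), the expected increase of $\Pi_\mu$ at date $t$, given the past, is $R(a_t)/N$. By Theorem 1(1), $\Pi_\mu$ lies between $\min\Pi$ and $\max\Pi$. Hence, for every $T$,
$$\sum_{t<T}E\,R(a_t)=N\,E\big[\Pi_\mu(a_T)-\Pi_\mu(a_0)\big]\le ND .$$
So $\sum_tR(a_t)$ is almost surely finite. Since $R$ is non-negative and takes finitely many values, almost surely $R(a_t)=0$ for all large $t$. At those dates $\mu_{a_t}\in\Psi(G)$, by Proposition 2. Without ties such a state is strict, hence absorbing. The two limits follow by bounded convergence. ∎

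**Proof of Theorem 2**

(1): Any state $b$ can be reached from any state in exactly $N$ steps: each player revises once and chooses $b_\omega$. So all entries of $(P^\sigma)^N$ are positive. A finite chain with a positive power has a unique stationary distribution, to which it converges from every initial distribution.[4]

For the limit in $\sigma$, divide the numerator and denominator of (2) by $\exp[\sigma\max_yU_\omega(y,a_t)]$. The weight of each best reply is then $1$, and all other weights tend to $0$.

(2): By (4), $\pi_\sigma(a^{\omega\to x})$ is proportional, as a function of $x$, to $\exp[\sigma U_\omega(x,a)]$. So (2) is the conditional distribution under $\pi_\sigma$ of $\omega$'s action, given all the other actions. Redrawing a coordinate from its conditional distribution preserves the joint distribution. Thus a revision by any given player preserves $\pi_\sigma$, and so does a revision by a randomly drawn one. ∎

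**Proof of Corollary 2**

The probability $\pi_\sigma(a)$ is proportional to $\exp[\sigma(\Pi_\mu(a)-\max\Pi_\mu)]$. This equals $1$ at global maximizers and tends to $0$ elsewhere.

Clearly $X^{a^*}=x^*$. If $a\ne a^*$, then $X^a\ne x^*$ with positive probability, because every player is matched with positive probability. By Theorem 1(1), $\Pi_\mu(a)<\Pi(x^*)=\Pi_\mu(a^*)$. ∎

## Notes

[1] All comparisons are with the 1998 working paper. We have not compared the later article, Ianni (2001).

[2] Any fixed revision probabilities $\lambda_\omega>0$ will do. The expected increase of $\Pi_\mu$ under MBR is then at least $R(a_t)\min_\omega\lambda_\omega$. So $1/\min_\omega\lambda_\omega$ replaces $N$ in the bound of Corollary 1, and nothing else changes.

[3] Theorem 1(1) and equation (4) extend to independent mixed strategies by taking expectations. A strict equilibrium $a$ is then also a strict local maximizer in the usual topology. Indeed, on a product neighbourhood of $a$, each $a_\omega$ remains the only best reply. From any other profile in that neighbourhood, moving the players to $a$ one at a time never lowers $\Pi_\mu$ and raises it at least once.

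[4] For completeness, here is Doeblin's argument. Let $Q=(P^\sigma)^N$ have all entries at least $\delta>0$, and let $J$ be the matrix of ones. For distributions $q$ and $q'$ we have $(q-q')Q=(q-q')(Q-\delta J)$. The matrix $Q-\delta J$ is non-negative, with row sums $1-\delta\,\sharp\mathcal A<1$. So $q\mapsto qQ$ is an $\ell^1$ contraction of the simplex, and all its orbits tend to one point $\pi$. Applying this to $q(P^\sigma)^s$ for $0\le s<N$ gives $q(P^\sigma)^t\to\pi$ for every $q$. Hence $\pi$ is stationary, and no other distribution is.
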